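# How Fast Can Inductive Inference Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can a fixed law be learned from random observations? We prove that only three answers are possible, with no structural assumption on the hypothesis class. Our main result is a speed-up theorem: every learner can be transformed, as a black box, so that the following holds for each hypothesis separately. If the original learner converges at some rate under all distributions, however slow that rate is, then the new learner converges at rate $1/n$. If the original learner makes $o(\log T)$ errors in $T$ rounds, then the new one converges exponentially fast, and a companion learner makes finitely many errors even against an adversary.

Consequently, every class on every measurable space costs finitely many, logarithmically many, or almost linearly many errors. The same three cases govern the agnostic setting. A measurable class admits a rate exactly when each of its restrictions to a countable set is a countable union of VC classes. The speed-up preserves computability, and it preserves polynomial time at the price of a $\log^2 n$ factor in the linear rate.

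## 1 Introduction

What must a method of induction assume in order to learn at a guaranteed speed? Hume argued that observation alone cannot justify predictions. Popper located the content of a theory in what it excludes, as he wrote in *Conjectures and Refutations*:

> *"Every 'good' scientific theory is a prohibition: it forbids certain things to happen."*

Inductive inference makes the question precise. Nature fixes a hypothesis $h$ from a class $\mathcal H$, and a learner predicts its values on a stream of observations. Lu (2024) proved that the number of errors can be bounded in terms of $h$ alone exactly when $\mathcal H$ is a countable union of Littlestone classes. He left open when finitely many errors are possible under an unknown distribution, and what computable learners can do. Moreover, even thresholds on the real line force infinitely many errors. For such classes we need to know how fast the errors become rare.

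The closest result is the trichotomy of Bousquet et al. (2021): optimal learning curves are exponential, linear, or arbitrarily slow. Their model admits every target that $\mathcal H$ can *approximate*, which changes the answer for the basic classes of inductive inference. For example, the computable functions on $\mathbb N$ require arbitrarily slow rates in that model, although each of them can be learned with finitely many errors.

**We ask how fast learning can be when the truth is a fixed member of the class.** The answer comes from a theorem that does not mention a class at all. Below, constants may depend on the hypothesis and on the distribution of observations.

**Theorem 1 (Speed-up).** *Every learner $\mathcal A$ can be transformed into deterministic learners $\mathcal A^*$ and $\mathcal A^\circ$ such that the following holds for every hypothesis $h$.*

1. *If $\mathcal A$ learns $h$ at some rate $R(n)\to0$, then $\mathcal A^*$ learns $h$ at rate $1/n$.*
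2. *Suppose that the learning curve of $\mathcal A$ on $h$ satisfies $\limsup n\varepsilon_n<1/16$ under every distribution. Alternatively, suppose that its error count satisfies $\limsup M_T/\log_2T<1/16$ almost surely under every distribution. Then $\mathcal A^*$ learns $h$ at an exponential rate, and $\mathcal A^\circ$ makes finitely many errors on every sequence labeled by $h$.*

The proof yields a dimension $\dim(\mathcal H)\in\{0,1,2,\dots,\omega,\infty\}$ and the following classification of all classes (Theorems 10 and 13). The last column is for measurable classes (Theorem 15).

| $\dim(\mathcal H)$ | Errors in $T$ rounds | Learning curve | Agnostic rate | Restrictions to countable sets |
|---|---|---|---|---|
| $0$ | finite | $e^{-cn}$ | $e^{-o(n)}$ | all countable |
| $1,2,\dots,\omega$ | $\Theta(\log T)$ | $1/n$ | $n^{-1/2}$ | all countable unions of VC classes, some uncountable |
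| $\infty$ | no sublinear bound | no rate | no rate | otherwise |

In particular, finite-error prediction under an unknown distribution is equivalent to finite-error prediction against an adversary, for every class. The argument also removes the structural assumptions from the trichotomy of Bousquet et al., and it gives trichotomies for computable and polynomial-time learners.

### 1.1 Our Approach

The existing route to such trichotomies is the determinacy of an infinite game. One player's winning strategy gives a hard tree, and the other's gives an algorithm. Making that algorithm measurable takes assumptions on the class, and it may still be uncomputable. With a fixed target, the game is also no longer decided in finite time.

We extract the strategy from the learner. Given a block of points, compute a labeling on which the learner performs badly. Then try to find a block whose true labeling is this bad one, and repeat with smaller and smaller probability masses. If the process never stops, it builds one distribution on which the learner is slow. If it stops, we have a rule that names, for every block, a labeling that never occurs. We call such a rule a *prohibition*.

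| From a learner to prohibitions | From prohibitions to a learner |
|---|---|
| 1. Fix finitely many labeled blocks. | 1. Instantiate each rule on many batches. |
| 2. Simulate the learner on one more block. | 2. Discard the refuted instances. |
| 3. Forbid a labeling on which it does badly. | 3. Predict from the survivors and vote. |

Neither direction refers to the hypothesis class. Games enter only in Section 5, where we describe the dimension combinatorially.

### 1.2 Related Works

**Inductive inference.** Lu (2026) characterized adversarial finite-error prediction through an order on finite samples. Wu and Santhanam (2021) characterized finite-error prediction under a known distribution. Our stopping argument is a quantitative form of the locking sequences of Blum and Blum (1975). Angluin (1988) proved a transfer from random to arbitrary presentations for language identification.

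**Learning curves.** Schuurmans (1997) and Antos and Lugosi (1998) proved lower bounds for fixed targets in particular classes, using distributions with many scales. Benedek and Itai (1994) showed that sample bounds depending only on the target correspond to countable unions of VC classes. In the approximation model, Bousquet et al. (2023) determined the linear-rate constant up to an absolute factor, and Hanneke and Moran (2026) classified the agnostic rates. Our realizable upper bound adapts the method of Bousquet et al. (2021), which combines forbidden patterns, one-inclusion graphs and voting over batches. The new step is to obtain the patterns from an arbitrary learner whose guarantee is only asymptotic and distribution-dependent.

**Computable learning.** Agarwal et al. (2020) and Sterkenburg (2022) extracted forbidden labelings from computable PAC learners, whose guarantees are uniform over distributions. Kalociński and Steifer (2025) showed that the strategies of universal online learning can be necessarily uncomputable. Boosting (Schapire, 1990) is the classical black-box improvement of distribution-free learners, and we use it for the polynomial-time result.

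## 2 Setup

Let $\mathcal X$ be a measurable space. A hypothesis is a function $h:\mathcal X\to\{0,1\}$, and a class $\mathcal H$ is any nonempty set of hypotheses. A learner is a function
$$\mathcal A:\bigcup_{n\ge0}(\mathcal X\times\{0,1\})^n\times\mathcal X\to[0,1].$$
Its value is the probability of predicting $1$. It is deterministic if its values lie in $\{0,1\}$.

All these functions are assumed universally measurable. Our transformations evaluate the given functions finitely many times and combine the results by Borel operations, so they preserve this property. If only countably supported distributions are allowed, measurability can be dropped altogether.

### 2.1 Learning a Fixed Hypothesis

For a distribution $P$ on $\mathcal X\times\{0,1\}$, put $\mathrm{er}_P(f)=\mathbb E|f(x)-y|$. Given examples $z_t=(x_t,y_t)$, the error count is
$$M_T=\sum_{t=1}^T|\mathcal A(z_1,\dots,z_{t-1},x_t)-y_t|.$$
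For independent examples from $P$, the learning curve is
$$\varepsilon_n(\mathcal A,P)=\mathbb E\,\mathrm{er}_P\big(\mathcal A(z_1,\dots,z_n,\cdot)\big).$$
Thus $\mathbb EM_T=\sum_{n<T}\varepsilon_n$. We write $P_{\mu,h}$ for the law of $(x,h(x))$ when $x\sim\mu$. A *rate* is a positive sequence tending to zero.

**Definition 2 (Rates and consistency).** $\mathcal A$ *learns $h$ at rate $R$* if $\varepsilon_n(\mathcal A,P_{\mu,h})=O(R(n))$ for every $\mu$. It learns $h$ at an *exponential rate* if for every $\mu$ there are $C,c>0$ with $\varepsilon_n\le Ce^{-cn}$. It learns a class if it learns every member. Following Lu (2024), $\mathcal H$ is *consistent* if some deterministic learner makes finitely many errors on every sequence labeled by a member of $\mathcal H$.

**Definition 3 (Agnostic rates).** $\mathcal A$ learns $\mathcal H$ *agnostically at rate $R$* if for every $P$ and every $h\in\mathcal H$ there is $C$ with $\varepsilon_n(\mathcal A,P)-\mathrm{er}_P(h)\le CR(n)$ for all $n\ge1$.

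### 2.2 Prohibitions

**Definition 4.** A *prohibition of order $d$* is a map $G:\mathcal X^{d+1}\to\{0,1\}^{d+1}$. A tuple $u$ with labels $b$ *violates* $G$ if $G(u)=b$.

A *schema of order $d$* is a universally measurable map
$$g:\mathcal X^a\times\mathcal X^{d+1}\to\{0,1\}^{d+1},\qquad a\ge1,$$
regarded as a prohibition with $a$ parameters. It *fits* an infinite labeled sequence $z$ if no tuple of terms of $z$, repetitions allowed, violates $g(x_1,\dots,x_a;\cdot)$. A *language* is a countable family of schemas.

A prohibition of order $0$ excludes one label at each point, so it specifies a classifier. The functions that never violate a prohibition of order $d$ form a class of VC dimension at most $d$.

**Definition 5 (Dimension).** A language *covers* $\mathcal H$ if every sequence labeled by a member of $\mathcal H$ is fit by one of its schemas. Let $\dim(\mathcal H)$ be the least $d$ for which a covering language has all orders at most $d$. Put $\dim(\mathcal H)=\omega$ if covering languages exist but none has bounded orders, and $\dim(\mathcal H)=\infty$ if none exists.

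## 3 Speed-up in the Realizable Setting

We begin with the central lemma. Wherever the prohibitions extracted from a learner fail, the learner is slow.

**Lemma 6.** *For every learner $\mathcal A$ there is a language $\mathcal G_{\mathcal A}$ with the following properties. Let $z$ be any labeled sequence. The distributions below are supported on the terms of $z$.*

*(a) If no schema of $\mathcal G_{\mathcal A}$ of order $k-1$ fits $z$, there is $P$ with $\limsup n\varepsilon_n(\mathcal A,P)\ge k/16$. There is also $P'$ under which*
$$\mathbb EM_T\ge\frac k{16}\lfloor\log_{k+1}T\rfloor\ \text{ for all }T,\qquad \mathbb P\Big(\limsup_T\frac{M_T}{\log_{k+1}T}\ge\frac k{16}\Big)>0.$$

*(b) If no schema of $\mathcal G_{\mathcal A}$ fits $z$, then for every rate $R$ there is $P$ with $\limsup\varepsilon_n(\mathcal A,P)/R(n)=\infty$. There is also $P'$ under which $\limsup\mathbb EM_T/(TR(T))=\infty$.*

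*Proof.* **Slots.** Given positive integers $k_1,k_2,\dots$, put
$$N_0=1,\qquad N_\ell=(k_\ell+1)N_{\ell-1},\qquad t_\ell=\lceil N_\ell/4\rceil.$$
Level $\ell$ consists of $k_\ell$ slots, each of probability $1/N_\ell$. Since $k_\ell/N_\ell=1/N_{\ell-1}-1/N_\ell$, these probabilities sum to one, and the levels after $\ell$ have total probability $1/N_\ell$.

Draw slots independently. Call round $t$ *fresh for level $\ell$* if it draws a level-$\ell$ slot for the first time and no earlier round drew from a level after $\ell$. For $t\le t_\ell$, this has probability
$$\frac{k_\ell}{N_\ell}\Big(1-\frac2{N_\ell}\Big)^{t-1}\ge\frac{k_\ell}{2N_\ell}.\tag{1}$$

**The language.** Let $I_\ell$ be either $\{t_\ell\}$ or $\{1,\dots,t_\ell\}$. Fill the levels before $\ell$ with a list $\sigma$ of labeled points. Fill level $\ell$ with $u\in\mathcal X^{k_\ell}$, labeled by $b\in\{0,1\}^{k_\ell}$. Feed the contents of the drawn slots to $\mathcal A$, and let $L(\sigma,u,b)$ be its expected total loss over the rounds in $I_\ell$ that are fresh for level $\ell$.

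This quantity does not depend on the later levels. It is a finite sum of losses of $\mathcal A$, with rational coefficients.

When a fresh round draws slot $i$, the input to $\mathcal A$ does not involve $b_i$. Flipping $b_i$ therefore changes the loss in that round from some $\lambda$ to $1-\lambda$. Averaging over $b$ and using (1), we find a labeling with
$$L(\sigma,u,b)\ge\frac{|I_\ell|\,k_\ell}{4N_\ell}.\tag{2}$$
Let $G_\sigma(u)$ be the lexicographically first one.

A schema of $\mathcal G_{\mathcal A}$ is specified by $k_1,\dots,k_\ell$, the choice of $I_\ell$, and an index and a label for each slot before level $\ell$. It forms $\sigma$ from the parameters with those indices, together with the specified labels, and returns $G_\sigma$. Its order is $k_\ell-1$. There are countably many specifications.

**The hard distribution.** Fix $(k_\ell)$ and one of the two kinds of window. Suppose that no schema of any order $k_\ell-1$ fits $z$. We fill the levels successively with terms of $z$. Once $\sigma$ is chosen, the corresponding schema fails to fit $z$, so some tuple of terms of $z$ violates $G_\sigma$. Put that tuple in level $\ell$.

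The filled slots define a distribution on the terms of $z$, and (2) holds at every level for the actual labels.

With the windows $\{t_\ell\}$ we obtain a distribution $P$ satisfying
$$\varepsilon_{t_\ell-1}(\mathcal A,P)\ge\frac{k_\ell}{4N_\ell}\ge\max\Big\{\frac{k_\ell}{16t_\ell},\frac1{8N_{\ell-1}}\Big\}.\tag{3}$$
With the windows $\{1,\dots,t_\ell\}$ we obtain a distribution $P'$. Let $Y_\ell$ be the total loss on the rounds in $I_\ell$ that are fresh for level $\ell$. Then
$$0\le Y_\ell\le k_\ell,\qquad\mathbb EY_\ell\ge k_\ell/16,\qquad M_{t_\ell}\ge Y_1+\dots+Y_\ell.\tag{4}$$

For (a), take $k_\ell=k$. The first claim follows from (3). The second follows from (4), because $t_\ell\le(k+1)^\ell$. By the reverse Fatou lemma, $\limsup_\ell(Y_1+\dots+Y_\ell)/\ell$ has expectation at least $k/16$, which gives the third.

For (b), choose $k_\ell$ so large that $R(t_\ell-1)$ and $R(t_\ell)$ are at most $1/(\ell N_{\ell-1})$. Then (3) gives $\varepsilon_{t_\ell-1}\ge\ell R(t_\ell-1)/8$. Since $t_\ell\le2k_\ell N_{\ell-1}$, (4) gives $\mathbb EM_{t_\ell}\ge\ell\,t_\ell R(t_\ell)/32$. ∎

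We now turn a language into a learner. For a prohibition $G$ of order $d$, let $v(G)$ be the probability that $d+1$ independent examples from $P$ violate it. Call $G$ *sound* if $v(G)=0$. A *copy* of a schema is the prohibition obtained by drawing its parameters independently from the marginal of $P$. A schema is *viable* for $P$ if its copy is sound with positive probability.

**Lemma 7.** *If almost every infinite sample from $P$ is fit by some schema of a language, then some schema of that language is viable for $P$.*

*Proof.* Let $g$ be a schema that is not viable. Almost surely, $g(x_1,\dots,x_a;\cdot)$ has positive violation probability, and one of the later disjoint tuples of the sample violates it. Thus $g$ fits the sample with probability zero. A countable union of these events is null. ∎

Appendix A recalls how to train, from a prohibition $G$ of order $d$ and $s$ examples, a predictor $f_G:\mathcal X\to[0,1]$ such that
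$$\mathbb E\,\mathrm{er}_P(f_G)\le\frac d{s+1}\qquad\text{whenever $G$ is sound.}\tag{5}$$

---

**Algorithm 1: Learning from prohibitions**

*Input:* a language $g_1,g_2,\dots$, where $g_j$ has $a_j$ parameters and order $d_j$, and $n$ examples.

1. Take four disjoint parts $S^1,\dots,S^4$ of size $s=\lfloor n/4\rfloor$.
2. For each $j\le s$ with $a_j\le s$, form $m_j=\lfloor s/a_j\rfloor$ independent copies of $g_j$ from $S^1$.
3. Cut $S^2$ into disjoint $(d_j+1)$-tuples. A copy of $g_j$ *survives* if none of them violates it. Let $\rho_j$ be the fraction of survivors.
4. For each $r=0,\dots,s$, choose a schema of order $r$ with $\rho_j>0$ that minimizes $j+1/\rho_j$. Train $f_G$ on $S^3$ for each of its survivors $G$. Let $f_r$ be their average, rounded to $\{0,1\}$. If there is no such schema, put $f_r=0$.
5. Output the $f_r$ that minimizes $r+E_r$, where $E_r$ is its number of errors on $S^4$.

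---

**Lemma 8.** *If the language contains a schema of order $d$ that is viable for $P$, then Algorithm 1 satisfies*
$$\varepsilon_n\le\frac{50d}n+Ce^{-cn}$$
*for some $C,c>0$ depending on $P$.*

*Proof.* It suffices to consider large $n$. Let $g_i$ have order $d$ and sound copies with probability $\alpha>0$. Put $K=i+\lceil2/\alpha\rceil$. Choose $\eta>0$ so that, for every $j\le K$, a copy of $g_j$ has $0<v<\eta$ with probability at most $1/(8K)$.

By Hoeffding's inequality and a union bound, the following hold outside an event of probability $Ce^{-cn}$ determined by $S^1,S^2$:

- at least a fraction $\alpha/2$ of the copies of $g_i$ are sound, and all sound copies survive;
- for each $j\le K$, at most a fraction $1/(4K)$ of the copies have $0<v<\eta$;
- for each $j\le K$, no copy with $v\ge\eta$ survives.

The schema chosen for order $d$ then has $j+1/\rho_j\le K$. Hence $j\le K$ and $\rho_j\ge1/K$, so at most a quarter of its survivors are unsound.

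If $f_d$ errs on an example, the average loss of the survivors on it is at least $1/2$. The average loss of the sound survivors is then at least $1/4$. By (5),
$$\mathbb E\,\mathrm{er}_P(f_d)\le\frac{4d}{s+1}+Ce^{-cn}.$$

If $d=0$, the same argument shows that $\mathrm{er}_P(f_0)=0$ except with probability $Ce^{-cn}$. In that case Step 5 almost surely selects $f_0$, and we are done.

Let $d\ge1$. Given $S^1,S^2,S^3$, each $E_r$ is binomial, so $\mathbb Ee^{-E_r}\le e^{-s\,\mathrm{er}_P(f_r)/2}$. For the selected index $\hat r$, Jensen's inequality gives
$$\mathbb E\Big[\frac s2\,\mathrm{er}_P(f_{\hat r})-E_{\hat r}-\hat r\Big]\le\ln\sum_{r\ge0}e^{-r}\le1.$$
Since $E_{\hat r}+\hat r\le E_d+d$, we obtain
$$\varepsilon_n\le2\,\mathbb E\,\mathrm{er}_P(f_d)+\frac{2(d+1)}s\le\frac{12d}s+2Ce^{-cn}.$$
Finally, $12/s\le50/n$ for $n\ge75$. ∎

**Lemma 9.** *For every language, some deterministic learner makes finitely many errors on each sequence that is fit by one of its schemas of order $0$.*

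*Proof.* In round $t$, take the least $j\le t$ with $d_j=0$ and $a_j\le t$ such that no past example violates $g_j(x_1,\dots,x_{a_j};\cdot)$. Predict the label that it allows at $x_t$, or $0$ if there is no such $j$.

If $g_i$ fits the sequence, then only indices $j\le i$ are used from round $\max(i,a_i)$ on. Each error permanently eliminates one of them. ∎

*Proof of Theorem 1.* Let $\mathcal A^*$ and $\mathcal A^\circ$ be the learners of Lemmas 8 and 9 for $\mathcal G_{\mathcal A}$. Note that a distribution supported on a sequence labeled by $h$ has the form $P_{\mu,h}$.

Under the assumption of part 1, Lemma 6(b) shows that every sequence labeled by $h$ is fit by some schema. By Lemma 7, each $P_{\mu,h}$ has a viable schema. Lemma 8 gives the rate $1/n$.

Under either assumption of part 2, Lemma 6(a) with $k=1$ shows that every such sequence is fit by a schema of order $0$. Apply Lemma 7 to the schemas of order $0$, and then Lemmas 8 and 9. ∎

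**Theorem 10 (Trichotomy).** *Let $\mathcal H$ be any class.*

1. *If $\dim(\mathcal H)=0$, then $\mathcal H$ is consistent and learnable at an exponential rate.*
2. *If $0<\dim(\mathcal H)\le\omega$, then $\mathcal H$ is learnable at rate $1/n$, with $\mathbb EM_T=O(\log T)$. For every learner, some $h\in\mathcal H$ has a distribution with $\limsup n\varepsilon_n\ge1/16$ and a distribution with $\mathbb EM_T\ge\lfloor\log_2T\rfloor/16$ for all $T$.*
3. *If $\dim(\mathcal H)=\infty$, then for every learner there is a single $h\in\mathcal H$ that it learns at no rate. No sublinear function bounds the order of its expected error count on $h$ under all distributions.*

*Moreover, if $\dim(\mathcal H)=d$ is finite, then*
$$\frac d{16}\le\inf_{\mathcal A}\ \sup_{h\in\mathcal H,\,\mu}\ \limsup_n\,n\,\varepsilon_n(\mathcal A,P_{\mu,h})\le50d.$$

*Proof.* For the upper bounds, apply Lemmas 7–9 to a covering language that witnesses the dimension.

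For the lower bounds, fix $\mathcal A$. If $\dim(\mathcal H)\ge k\ge1$, the schemas of $\mathcal G_{\mathcal A}$ of order $k-1$ cannot cover $\mathcal H$, so Lemma 6(a) applies. If $\dim(\mathcal H)=\infty$, then $\mathcal G_{\mathcal A}$ cannot cover $\mathcal H$, so Lemma 6(b) applies. ∎

The next consequence supplies the entry for consistency under an unknown distribution, which is left open in Table 1 of Lu (2024).

**Corollary 11.** *A class $\mathcal H$ is consistent if and only if some learner almost surely makes finitely many errors under every $P_{\mu,h}$ with $h\in\mathcal H$. Both conditions are equivalent to $\dim(\mathcal H)=0$.*

*Proof.* The first condition implies the second. The second implies $\dim(\mathcal H)=0$ by Lemma 6(a), and this implies the first by Lemma 9. ∎

**Corollary 12.** *Call $P$ admissible if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$, as in Bousquet et al. (2021). For every class on every measurable space, the admissible distributions are learnable at an exponential rate, or at optimal rate $1/n$, or at no rate.*

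*Proof.* In Definition 5, use the sequences each of whose finite prefixes agrees with a member of $\mathcal H$. A distribution supported on such a sequence is admissible. Conversely, a sample from an admissible $P$ is almost surely such a sequence, since $h$ disagrees with its first $n$ terms with probability at most $n\,\mathrm{er}_P(h)$. The proof of Theorem 10 uses only these two facts. ∎

## 4 Rates in the Agnostic Setting

The same dimension decides how fast a learner can compete with each fixed hypothesis when the labels are noisy or the class is wrong.

**Theorem 13.** *Let $\mathcal H$ be any class.*

1. *If $\dim(\mathcal H)=0$, then $\mathcal H$ is agnostically learnable at every rate $e^{-\psi(n)}$ with $0\le\psi(n)=o(n)$.*
2. *If $0<\dim(\mathcal H)\le\omega$, then $\mathcal H$ is agnostically learnable at rate $n^{-1/2}$, and at no fixed rate $R(n)=o(n^{-1/2})$.*
3. *If $\dim(\mathcal H)=\infty$, then $\mathcal H$ is agnostically learnable at no rate.*

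The proof is in Appendix C. Thus any fixed improvement on $n^{-1/2}$ implies an almost exponential rate, and any rate on noiseless data implies the rate $n^{-1/2}$ on arbitrary data.

## 5 Local Versus Global Structure

A class is *measurable* if $\mathcal X$ is Polish and $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. For these classes, the dimension can be read from the restrictions to countable sets.

**Definition 14.** A *tree of widths $k_1,k_2,\dots$* assigns a tuple $u(b_1,\dots,b_{\ell-1})\in\mathcal X^{k_\ell}$ to each finite sequence of labelings $b_i\in\{0,1\}^{k_i}$. It is *full-size* if, for each infinite branch $(b_1,b_2,\dots)$, one $h\in\mathcal H$ satisfies $h(u(b_1,\dots,b_{\ell-1}))=b_\ell$ for all $\ell$.

Width one gives the full-size trees of Lu (2024). Growing widths give the VCL trees of Bousquet et al. (2021), with the added requirement that whole infinite branches be realized.

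**Theorem 15.** *For a measurable class and a finite $d\ge0$, the following are equivalent.*

1. $\dim(\mathcal H)\le d$.
2. *The restriction of $\mathcal H$ to every countable set is a countable union of classes of VC dimension at most $d$.*
3. *$\mathcal H$ has no full-size tree of constant width $d+1$.*

*The same holds for $d=\omega$, with classes of finite VC dimension in 2 and widths $1,2,3,\dots$ in 3.*

*Proof.* Put $k_\ell=d+1$ if $d$ is finite, and $k_\ell=\ell$ otherwise.

**$1\Rightarrow2$.** List the countable set as a sequence. The restrictions whose labeled sequence is fit by a given schema form a class of VC dimension at most the order of that schema. Countably many such classes cover all the restrictions.

**$2\Rightarrow3$.** Suppose a full-size tree exists. Write the restriction of $\mathcal H$ to its points as $\bigcup_j\mathcal H_j$, as in 2, and let $B_j$ be the set of branches realized by $\mathcal H_j$. These sets cover the compact space of branches. By the Baire category theorem, some $B_j$ is dense among the branches through some node. Then $\mathcal H_j$ shatters the tuples at that node and at all its descendants, a contradiction.

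**$3\Rightarrow1$.** We use the unfolding method of descriptive set theory (Kechris, 1995, §21). Since $\Theta$ is a continuous image of $\mathbb N^{\mathbb N}$, we may assume $\Theta=\mathbb N^{\mathbb N}$. Borel sets are analytic, so there is a closed set $F$ with
$$h_\theta(x)=y\iff\exists w\in\mathbb N^{\mathbb N}:\ (\theta,x,y,w)\in F.$$

Consider the following game. In round $\ell$, Nature plays a tuple $u_\ell\in\mathcal X^{k_\ell}$. She also declares the first $\ell$ digits of $\theta$, and the first $\ell$ digits of a witness $w$ for each point played in an earlier round. Learner answers with labels $b_\ell$ for $u_\ell$.

A position is *alive* if there are a parameter $\theta$ and witnesses, extending all declarations, such that $(\theta,x,y,w)\in F$ for every labeled point played. Learner wins if some position is not alive. The alive positions form an analytic set, so Theorem 19 applies.

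Suppose Nature has a winning strategy. Along each play, her declarations determine one $\theta$ and one witness for each point. Since $F$ is closed, $h_\theta$ realizes every label in the play. Her strategy is therefore a full-size tree, contrary to 3. Hence Learner has a universally measurable winning strategy $\tau$.

Fix $\theta$, a sequence $(x_t)$, and a witness for each $(\theta,x_t,h_\theta(x_t))$. Call a position *honest* if its points come from this sequence, its declarations are truthful, its labels are those of $h_\theta$, and Learner has followed $\tau$. The empty position is honest, and honest positions are alive. Since $\tau$ wins, some honest position has no honest extension.

Give $\tau$ this position and the next truthful declarations, which do not depend on the next tuple. For every tuple $u$ from the sequence, its answer differs from $h_\theta(u)$. This prohibition is specified by finitely many indices into the sequence and finitely many integers. All such specifications together form a covering language with orders among the $k_\ell-1$. ∎

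For $d=0$, condition 2 says that restrictions to countable sets are countable, which agrees on measurable classes with the tree criterion proposed by Lu (2024). The decomposition in 2 need not exist on the whole domain (Example 22).

## 6 Computable and Efficient Learners

Let $\mathcal X=\{0,1\}^*$. A *computable* learner is a total algorithm with rational outputs. It is *efficient* if it runs in time polynomial in the length of its input.

**Theorem 16.** *(a) If $\mathcal A$ is computable, so are $\mathcal A^*$ and $\mathcal A^\circ$. Theorem 10 holds for computable learners when the dimension is defined through uniformly computable languages.*

*(b) If $\mathcal A$ is efficient, then Theorem 1 holds with efficient $\mathcal A^*$ and $\mathcal A^\circ$, with $\log^2n/n$ in place of the rate $1/n$ in part 1.*

*Proof.* For (a), each $L(\sigma,u,b)$ is a computable rational, so $\mathcal G_{\mathcal A}$ is uniformly computable. The learners of Lemmas 8 and 9 use only finite searches and evaluations of schemas. Part (b) is proved in Appendix C. ∎

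So efficient learners also learn each class exponentially fast, at a rate between $1/n$ and $\log^2n/n$, or at no rate.

On this domain, parameters can be removed by substituting a fixed computable enumeration of $\mathcal X$. Thus a class has a computable learner with some rate exactly when there is a computable list of prohibitions such that each hypothesis obeys one of them everywhere.

**Corollary 17.** *For every computable learner there is a computable hypothesis that it learns at no rate.*

*Proof.* Substitute the enumeration into $\mathcal G_{\mathcal A}$, obtaining prohibitions $G_1,G_2,\dots$. Partition the enumeration into consecutive tuples $u_j$ of the matching lengths, and put $h(u_j)=G_j(u_j)$. This $h$ is computable, and no schema fits the enumeration labeled by $h$. Apply Lemma 6(b). ∎

Soloveichik (2008) showed that computable learners have no distribution-free sample bounds on computable targets. Corollary 17 also excludes rates with distribution-dependent constants. In contrast, one uncomputable learner is exponentially fast on all computable targets (Example 20).

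## 7 Discussion

**Summary of Results.** Any rate can be improved to $1/n$, and error $o(1/n)$ can be improved to exponential decay. The transformation works for each hypothesis separately and needs only access to the learner. It gives a trichotomy for arbitrary classes, in both the realizable and the agnostic setting. For measurable classes, the three cases are characterized by restrictions to countable sets.

**Philosophical Interpretations.** A method that learns at a guaranteed speed implicitly contains a countable language of prohibitions, and testing those prohibitions attains the optimal order of convergence. This is a precise version of Popper's thesis. The results also measure the value of assuming that observations are independent and identically distributed. That assumption never makes finite-error prediction possible where it was impossible before. In the middle case, it does bring the expected error count down to $\log T$.

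**Future Directions.** We do not know whether the factor $\log^2n$ in Theorem 16(b) is necessary. The constants $1/16$ and $50$ are not optimized. Our agnostic theorem does not separate $e^{-cn}$ from $e^{-o(n)}$, nor prove a little-$o$ bound for each distribution in the middle case, as Hanneke and Moran (2026) do in their model. Learners that halt only on realizable samples also remain to be treated.

## Appendix A. Algorithms from Previous Work

**Lemma 18.** *Let $V\subseteq\{0,1\}^m$ be nonempty, with VC dimension at most $d$. Let $D(b)$ be the Hamming distance from $b$ to $V$.*

*(a) There are predictions $p_i\in\{0,1\}$, each depending on $b$ only through $(b_j)_{j\ne i}$, such that $\sum_i|p_i-b_i|\le d$ for every $b\in V$.*

*(b) There are predictions $p_i\in[0,1]$, each depending on $b$ only through $b_{<i}$, such that $\sum_i|p_i-b_i|\le D(b)+C_0\sqrt{dm}$ for every $b$. Here $C_0$ is an absolute constant.*

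Part (a) is the one-inclusion theorem of Haussler et al. (1994).

Part (b) is Cover's (1965) predictor. Let $D_i(b_{\le i})$ be the mean of $D$ over uniform continuations, and put
$$p_i=\tfrac12+\tfrac12\big(D_i(b_{<i},0)-D_i(b_{<i},1)\big).$$
Then $|p_i-b_i|=\frac12+D_i-D_{i-1}$, so the total loss is $D(b)+m/2-D_0$. The Rademacher bound for VC classes (Dudley, 1978) gives $m/2-D_0\le C_0\sqrt{dm}$.

**Predicting from a prohibition.** Take $G$ of order $d$, a sample of size $s$, and a query $x$. Insert $x$ at position $i\in\{1,\dots,s+1\}$. Let $V$ consist of the labelings of these points in which no tuple of distinct positions violates $G$. Its VC dimension is at most $d$. Predict position $i$ by Lemma 18(a), using a choice of predictors that depends only on $V$, or predict $0$ if $V$ is empty. Define $f_G(x)$ as the average over $i$.

For each $i$, the sample with the test example inserted has law $P^{s+1}$. If $G$ is sound, its true labeling almost surely belongs to $V$. This proves (5).

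Define $f'_G$ in the same way from Lemma 18(b). If $P$ has marginal $\mu$ and $G$ is sound for $P_{\mu,h}$, then the labeling by $h$ almost surely belongs to $V$. Therefore
$$\mathbb E\,\mathrm{er}_P(f'_G)\le\mathrm{er}_P(h)+C_0\sqrt{d/s}.\tag{6}$$

**Theorem 19** (Gale–Stewart; Bousquet et al., 2021, Appendix B). *Consider an infinite alternating game in which Nature's moves lie in Polish spaces and Learner's moves lie in countable sets. Suppose Learner's winning set is coanalytic, and each of Learner's wins is decided by a finite prefix. Then either Nature has a winning strategy, or Learner has a universally measurable winning strategy.*

## Appendix B. Examples

**Example 20.** Every countable class has dimension $0$, by the prohibitions $1-h$. This includes the computable functions on $\mathbb N$. They approximate every labeling of $\mathbb N$, so in the model of Corollary 12 they admit no rate.

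**Example 21.** Real thresholds have dimension $1$: their VC dimension is $1$, and their restriction to $\mathbb Q$ is uncountable. Finite unions of intervals have dimension $\omega$. They form a countable union of VC classes, and running $k$ full-size threshold trees on disjoint intervals gives a full-size tree of any width $k$. Their optimal rate is $1/n$, with no uniform leading constant.

**Example 22.** Let $\mathcal X$ be the space of finite tuples of reals. For $r\in\mathbb R$, let $h_r(x)=1$ when $r$ occurs in $x$. A countable set of tuples mentions only countably many reals, so this measurable class has dimension $0$.

However, any $2^k$ of its members shatter $k$ points. Index their parameters as $r_S$ for $S\subseteq\{1,\dots,k\}$, and let the $i$th point list the $r_S$ with $i\in S$. Every VC subclass is therefore finite, and the class is not a countable union of VC classes.

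## Appendix C. Omitted Proofs

### C.1 Proof of Theorem 13

Part 3 follows from Theorem 10. For the upper bounds, fix $P$ with marginal $\mu$, and fix $h\in\mathcal H$. Use three parts $S^1,S^2,S^3$ of size $s=\lfloor n/3\rfloor$. Form copies of a covering language from $S^1$, as in Algorithm 1. By Lemma 7, some $g_i$ has copies that are sound for $P_{\mu,h}$ with probability $\alpha>0$. We may assume that $n$ is large.

**The rate $n^{-1/2}$.** For the $b$th copy $G$ of $g_j$, train $f_{j,b}=f'_G$ on $S^2$. Select the candidate that minimizes $\widehat{\mathrm{er}}(f_{j,b})+(j+b)/\sqrt s$, where $\widehat{\mathrm{er}}$ is the empirical error on $S^3$. By Hoeffding's inequality,
$$\mathbb E\max_{j,b}\Big(\mathrm{er}_P(f_{j,b})-\widehat{\mathrm{er}}(f_{j,b})-\frac{j+b}{\sqrt s}\Big)_+\le\sum_{j,b\ge1}\int_{(j+b)/\sqrt s}^\infty e^{-2su^2}\,du=O(s^{-1/2}).$$
Compare the selected candidate with the first sound copy of $g_i$. That copy exists except with probability $(1-\alpha)^{m_i}$, and its expected index is at most $1/\alpha$. By (6),
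$$\varepsilon_n-\mathrm{er}_P(h)\le\frac{C_0\sqrt{d_i}+i+1/\alpha+O(1)}{\sqrt s}+(1-\alpha)^{m_i}=O(n^{-1/2}).$$

**The rate $e^{-\psi(n)}$.** Now all schemas have order $0$. Identify a copy $G$ with the classifier $F=1-G$, so that sound copies equal $h$ almost everywhere. Call two copies *equivalent* if they agree $\mu$-almost everywhere.

Group the copies of $g_j$ by their values on the points of $S^2$. Each group $\Gamma$ supplies its pointwise majority as a candidate, with integer cost $j+\lceil m_j/|\Gamma|\rceil$. Select the candidate that minimizes its empirical error on $S^3$ plus $\lambda$ times its cost, where
$$\lambda^2=2(\psi(n)+2\ln n)/s\longrightarrow0.$$
There are at most $n^2$ candidates. Except with probability $2e^{-\psi(n)}$, all their empirical errors are accurate to within $\lambda/2$.

Put $K=i+\lceil2/\alpha\rceil$. Choose $\eta>0$ so that, for each $j\le K$, independent copies $F,F'$ of $g_j$ satisfy
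$$\mathbb P\big(0<\mu(F\ne F')<\eta\big)\le\frac1{16K^2},\qquad\mathbb P\big(0<\mathrm{er}_P(F)-\mathrm{er}_P(h)<\eta\big)\le\frac1{4K}.$$
Two copies at distance at least $\eta$ agree on $S^2$ with probability at most $e^{-\eta s}$. Together with Hoeffding's inequalities for means and for U-statistics, this gives the following for all $j\le K$, except with probability $Ce^{-cn}$:

1. Equivalent copies share a group, and at most $m_j^2/(8K^2)$ ordered pairs of inequivalent copies share a group.
2. At most $m_j/(2K)$ copies have excess error over $h$ in $(0,\eta)$.
3. At least $\alpha m_i/2\ge m_i/K$ copies of $g_i$ are equivalent to $h$.

A group of cost at most $K$ has $j\le K$ and $|\Gamma|\ge m_j/K$. If its largest equivalence class omits $r$ members, the group contains at least $r|\Gamma|$ inequivalent ordered pairs. By 1, $r\le m_j/(8K)$. So the largest class is a strict majority with at least $7m_j/(8K)$ members, and the candidate is equivalent to it. By 2, the excess error of this candidate is not in $(0,\eta)$.

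By 3, the group containing the sound copies of $g_i$ has cost $\kappa^*\le K$. Those copies form its largest class, so its candidate is equivalent to $h$. The selected candidate $f$, of cost $\kappa$, therefore satisfies
$$\mathrm{er}_P(f)-\mathrm{er}_P(h)\le\lambda(\kappa^*-\kappa+1).$$
If $\kappa>\kappa^*$, this is nonpositive. Otherwise $\kappa\le K$ and the excess is at most $\lambda K<\eta$, so it is again nonpositive. Hence
$$\varepsilon_n-\mathrm{er}_P(h)\le2e^{-\psi(n)}+Ce^{-cn}=O(e^{-\psi(n)}).$$

**The lower bound in part 2.** Fix $\mathcal A$ and use the slots of Lemma 6. This time, all slots of level $\ell$ hold one point $u$ with a favored label $b$. Each draw shows $b$ with probability $\frac12+\gamma_\ell$, where $\gamma_\ell=1/(4\sqrt{N_\ell})$.

Put $n_\ell=t_\ell-1<N_\ell/4$. Let $E$ be the event that the first $n_\ell$ draws avoid all later levels, so $\mathbb P(E)\ge3/4$. Given the contents $\sigma$ of the earlier levels, define
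$$L(\sigma,u,b)=\mathbb E\big[\mathbf 1_E\,|\mathcal A(z_1,\dots,z_{n_\ell},u)-b|\big].$$

Let $Q_b$ be the law of these draws and their labels, omitting the labels at later levels. Then $\mathrm{KL}(Q_0\|Q_1)\le16n_\ell\gamma_\ell^2\le1/4$. By Pinsker's inequality,
$$L(\sigma,u,0)+L(\sigma,u,1)\ge\sum_{\xi\in E}\min\{Q_0(\xi),Q_1(\xi)\}\ge\frac34-\frac1{\sqrt8}>\frac13.$$
Forbid the first $b$ with $L(\sigma,u,b)\ge1/6$. As in Lemma 6, this defines a language of order $0$.

Since $\dim(\mathcal H)>0$, some sequence labeled by an $h\in\mathcal H$ is fit by none of these schemas. We can therefore fill each level with a point $u_\ell$ whose label $h(u_\ell)$ is the forbidden one, and make that label the favored one. For the resulting $P$ and every $f$,
$$\mathrm{er}_P(f)-\mathrm{er}_P(h)=\sum_\ell\frac{2\gamma_\ell k_\ell}{N_\ell}\,|f(u_\ell)-h(u_\ell)|.$$
It follows that
$$\varepsilon_{n_\ell}(\mathcal A,P)-\mathrm{er}_P(h)\ge\frac1{24N_{\ell-1}\sqrt{N_\ell}}.$$
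With $N_{\ell-1}$ fixed, the right side has order $n_\ell^{-1/2}$ as $k_\ell\to\infty$. If $R(n)=o(n^{-1/2})$, choose each $k_\ell$ so that it exceeds $\ell R(n_\ell)$. ∎

### C.2 Proof of Theorem 16(b)

Evaluating the $j$th schema of $\mathcal G_{\mathcal A}$ takes at most $c_j$ times a fixed polynomial in the input length, where $c_j$ is computable from $j$. At sample size $n$, use only the schemas $j\le J(n)$. Choose $J(n)\to\infty$ efficiently computable and so slowly that all costs depending only on $j$ are at most $n$. The proofs of Lemmas 8 and 9 are unaffected, and $\mathcal A^\circ$ is now efficient.

The only expensive step left in Algorithm 1 is $f_G$. For order $0$, use $1-G$. For order $d\ge1$, we replace $f_G$ by a boosted predictor (Freund and Schapire, 1997). Split the sample into five parts of size $s$, reserving the fifth as a source of random bits.

If all training labels are equal, output that label. This case contributes $O(1/n)$ to the expected error, and it handles distributions whose label is constant. For every other distribution, von Neumann's extractor obtains at least $\sqrt s$ independent fair bits from the labels of the fifth part, except with exponentially small probability.

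Let $G$ be sound. As $\mathcal X$ is countable, $G$ is also sound for every distribution $Q$ on the training examples. Draw $m=12d$ examples from $Q$, train the predictor of (5) on them, and round it. Its expected $Q$-error is below $1/6$, so its $Q$-error is at most $1/3$ with probability at least $1/2$. Evaluating it needs a number of calls to $G$ that depends only on $d$.

Start with unit weights on the $s$ training examples. In each of $L=12\lceil\log_2s\rceil+1$ rounds, find such a predictor for the normalized weights, and double the weights of its errors. The final total weight is at most $s(4/3)^L<2^{L/2}$. Hence the majority vote is correct on every training example.

The weights are integers of $O(\log s)$ bits. One attempt at sampling the $m$ examples by rejection, and then checking the resulting predictor, uses $O(m\log s)$ bits. It succeeds with conditional probability at least $2^{-m-1}$. Thus the bits suffice for all $L$ rounds except with probability $o(1/n)$. If they run out, output $0$. This also bounds the running time for unsound copies.

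Given $G$, the majority vote is determined by a list of $mL$ training indices. The probability that some such vote is correct on the training sample but has error above $\epsilon$ is at most $s^{mL}(1-\epsilon)^{s-mL}$. The expected error is therefore $O(mL\log s/s)=O(\log^2n/n)$. Using this bound in place of (5) in Lemma 8 completes the proof. ∎
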